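# After Mutual Information-based Losses Converge: A Dichotomy for Gradient Flow on Semialgebraic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi and Lee observed that a network trained with a mutual information (MI)-based loss keeps moving after the MI estimate has settled. We describe this motion for gradient flow on the full-data loss. We consider finite joint distributions without full support, such as single-label datasets, and the MINE, NWJ and InfoNCE losses, with or without regularization. The network may be any locally Lipschitz semialgebraic function of its weights, which allows ReLUs, biases, skip connections and normalization layers.

If the objective converges to the true MI, exactly one of two things happens: (1) the running maximum of the weight norm grows at least polynomially in time, or (2) the norm is asymptotic to a constant times a rational power of $\log t$, the weights converge in direction, and matched and unmatched pairs separate by $(1+o(1))\log t$. For cross-entropy on single-label data, case (1) is impossible. A vanishing loss then implies directional convergence, with no homogeneity assumption. For homogeneous networks in case (2), we also obtain a logarithmic drift law under a balance or regularity condition, and a margin characterization of the limit under the regularity condition.

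## 1 Introduction

Variational bounds on mutual information (MI) serve both as estimators and as training losses. Choi and Lee (2022) examined why they are unstable and found two symptoms. The network outputs drift after the estimate has converged, and the outputs on unmatched pairs keep falling. They proposed a penalty on the log-partition function as a remedy. On their benchmarks, losses with nearly the same MI estimate also reached different test accuracies. These findings all raise one question: *where does the network go once the estimate is correct?*

The analogous question for classification is the subject of the theory of implicit bias, but that theory does not answer it here. Its results for deep networks concern losses that push every margin to infinity, and they use exact or approximate homogeneity of the network. An MI-based loss generally makes two demands at once. Matched pairs must fit a finite log density ratio, while unmatched pairs must move infinitely far below them. The regularizer adds further finite targets. With such targets, even the classical growth law for homogeneous networks can fail (Section 3).

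In this paper, we study gradient flow on six MI-based losses, for finite data and any locally Lipschitz semialgebraic network. When the objective converges to the true MI, we prove a dichotomy between polynomial and logarithmic growth. In the logarithmic regime we obtain the rates and the convergence of the weight direction. We then derive consequences for drift, regularization and curvature. The main new step replaces the exponentials in the loss by a few semialgebraic inequalities on Lagrange multipliers. This makes the method behind Thom's gradient conjecture available without homogeneity.

## 2 Background & Related works

**MI-based losses.** Let $P$ be a distribution on a finite set $\Omega=\mathcal X\times\mathcal Y$ with positive marginals, for example an empirical distribution. Put $Q=P_X\otimes P_Y$ and $I(X,Y)=D_{\rm KL}(P\|Q)$. For a critic $T:\Omega\to\mathbb R$, write $Z=\mathbb E_Q e^T$ and $Z_x=\mathbb E_{P_Y}e^{T(x,Y)}$. The objectives of Belghazi et al. (2018), Nguyen et al. (2010) and van den Oord et al. (2018), with the regularization of Choi and Lee (2022), are

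$$
\begin{aligned}
I_{\rm MINE}&=\mathbb E_PT-\log Z, & I_{\rm ReMINE}&=I_{\rm MINE}-\lambda(\log Z-C^*)^2,\\
I_{\rm NWJ}&=\mathbb E_PT-Z/e, & I_{\rm ReNWJ}&=I_{\rm NWJ}-\lambda(\log Z-1)^2,\\
I_{\rm InfoNCE}&=\mathbb E_PT-\mathbb E\log Z_X, & I_{\rm ReInfoNCE}&=I_{\rm InfoNCE}-\lambda\,\mathbb E(\log Z_X-C^*)^2 .
\end{aligned}
$$

Here $\lambda>0$ and $C^*\in\mathbb R$. We use InfoNCE with the whole dataset as the batch and regularize it row by row. Up to sign and a constant, it is softmax cross-entropy with logits $T(x,y)+\log P_Y(y)$.

**Drift and normalization.** The row-wise penalty is known as the z-loss in language modeling (Chowdhery et al., 2023). Ryu et al. (2025) remove the free constant of InfoNCE with an anchor class. Stollenwerk and Stollenwerk (2025) and Stollenwerk et al. (2026) study a common shift of the logits caused by Adam. The motion we study occurs without noise or adaptive steps.

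**Implicit bias.** Soudry et al. (2018) treated linear classifiers on separable data. For homogeneous networks, Lyu and Li (2020) proved that limit directions are Karush–Kuhn–Tucker (KKT) points of a margin problem, and Ji and Telgarsky (2020) proved that the direction converges. Kunin et al. (2023) studied quasi-homogeneous networks.

Cai et al. (2025) obtained directional convergence for nearly homogeneous networks. They assume strong separability, meaning that the margin already dominates the non-homogeneous part of the network. They also cover discrete steps and some activations that are not semialgebraic, which we do not.

None of these results allows finite targets. Losses with both finite and infinite targets have been analyzed for linear models (Ji and Telgarsky, 2019; Thrampoulidis, 2024). To our knowledge, no corresponding convergence theorem was available for deep networks.

**The gradient conjecture.** Kurdyka, Mostowski and Parusiński (2000) proved that a convergent gradient trajectory of an analytic function approaches its limit from a definite direction. Grandjean (2007) adapted their method to a class of unbounded trajectories of semialgebraic functions. We borrow their characteristic exponents and their control function. That method relies on power-law asymptotics, which a loss containing exponentials need not have.

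## 3 Structure of MI Bounds

**Setting.** We assume that the support $S$ of $P$ is not all of $\Omega$. Pairs in $S$ are *matched*, and the others are *unmatched*. On $S$, let $T^*=\log(P/Q)$. The assumption holds for the one-hot problem of Choi and Lee and for their supervised and contrastive benchmarks.

For each $\omega\in\Omega$, we assume that $\theta\mapsto T_\theta(\omega)$ is locally Lipschitz on $\mathbb R^D$ and semialgebraic. The latter means that its graph is described by finitely many polynomial equations and inequalities. The class contains all compositions of affine layers, ReLUs, max-pooling, skip connections, inner products, and layer or full-data batch normalization with a positive stabilizer.

Fix one of the six objectives and define the excess loss

$$\mathcal L(\theta)=I(X,Y)-\text{objective}(T_\theta)>0 .$$

Let $\mathcal J(\theta)$ be the set of matrices whose row $\omega$ is a Clarke subgradient of $\theta\mapsto T_\theta(\omega)$. A *gradient flow* is a locally absolutely continuous curve $(\theta_t)_{t\ge0}$ such that, for almost every $t$,

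$$\dot\theta_t=-J_t^\top\nabla_T\mathcal L\quad\text{for some }J_t\in\mathcal J(\theta_t).$$

This includes every Clarke subgradient flow of $\mathcal L$. These assumptions are in force throughout the paper.

**Residuals and gaps.** We measure the outputs relative to an offset $C$:

$$\rho_s=T(s)-T^*(s)-C\quad(s\in S),\qquad q_j=C-T(j)\quad(j\notin S).$$

We call the $\rho_s$ *residuals* and the $q_j$ *gaps*. The offset depends on the loss.

- For NWJ and ReNWJ, $C=1$.
- For MINE, fix $s_0\in S$, set $C=T(s_0)-T^*(s_0)$, and omit the residual $\rho_{s_0}=0$.
- For InfoNCE, do the same separately in each row $x$, with an offset $C_x$.
- For ReMINE and ReInfoNCE, also append the residuals $C-C^*$ and $C_x-C^*$, respectively.

InfoNCE has no residuals when each $x$ has a single label $y$. This is the classical separable case.

**Lemma 1 (Normal form).** *Put $z_j=e^{-q_j}$. For each of the six losses, $\mathcal L=\Phi(\rho,z)$, where:*

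1. *$\Phi$ is smooth near the origin, $\Phi(0,0)=0$ and $\nabla_\rho\Phi(0,0)=0$;*
2. *$H=\nabla_\rho^2\Phi(0,0)$ is positive definite, and $\partial_{z_j}\Phi(0,0)>0$ for all $j$;*
3. *$\mathcal L\to0$ implies $(\rho,z)\to0$.*

Two small examples show what the residuals change. In both, $X=Y$ is uniform on $\{1,2\}$ and $C^*=0$. They are verified in Appendix A.7.

**Logarithmic case.** Let $T_\theta=\theta_1\theta_2^2$ on matched pairs and $T_\theta=-\theta_1^2\theta_2$ on unmatched pairs. This critic is homogeneous of degree three. On a nonempty open set of initial points, MINE gives the classical rate $\|\theta_t\|\asymp(\log t)^{1/3}$. On another such set, ReMINE gives $\|\theta_t\|\asymp(\log t)^{2/3}$, and the normalized margin $\min_jq_j/\|\theta_t\|^3$ tends to zero.

**Polynomial case.** Let $\theta$ be a scalar, initially positive. Let $T_\theta=\log2+1/(1+\theta^2)$ on matched pairs and $T_\theta=-\theta^2$ on unmatched pairs. The ReMINE objective converges to the true MI, while $\theta_t\asymp t^{1/6}$.

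## 4 The Late Phase of Training

We now show that there is no intermediate growth regime. All proofs are in the Appendix.

**Theorem 2 (Logarithmic regime).** *There are constants $a_0>0$ and $M\ge0$ and a finite set $\Lambda$ of positive rationals, depending only on $P$, the network and the loss, with the following property. Suppose that a gradient flow at some time reaches a point $\theta$ with*

$$\mathcal L(\theta)<a_0(1+\|\theta\|)^{-M}.\tag{1}$$

*Then, as $t\to\infty$:*

- *(a) $\mathcal L(\theta_t)=t^{-1+o(1)}$, $\ \|\rho(\theta_t)\|\le t^{-1/2+o(1)}$, and $\min_jq_j(\theta_t)=(1+o(1))\log t$.*
- *(b) For some $\ell\in\Lambda$ and $\gamma\in(0,\infty)$, we have $\|\theta_t\|\sim(\gamma^{-1}\log t)^{1/\ell}$.*
- *(c) The direction $\theta_t/\|\theta_t\|$ converges to a unit vector $u_\infty$. From some time on, its path has finite length.*
- *(d) Along a sequence of times tending to infinity, $\dot\theta_t/\|\dot\theta_t\|\to u_\infty$.*

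*If there are no residuals, one can take $M=0$.*

We say that a flow is in the *logarithmic regime* if it ever satisfies (1).

**Theorem 3 (Dichotomy).** *Suppose that $\mathcal L(\theta_t)\to0$ along a gradient flow. Then exactly one of the following holds:*

- *the flow is in the logarithmic regime;*
- *$\max_{s\le t}\|\theta_s\|\ge a\,t^{1/(2M+4)}$ for some $a>0$ and all large $t$.*

*If there are no residuals, the first alternative always holds.*

In particular, for cross-entropy on single-label data, the direction converges whenever the loss tends to zero. This holds for every locally Lipschitz semialgebraic architecture, without near-homogeneity or strong separability.

**When the logarithmic regime occurs.** Suppose that for every $s$ the network can achieve $\rho=0$ and $\min_jq_j\ge s$. The least norm needed is a semialgebraic function of $s$, so it grows at most polynomially. The loss at such a point is $O(e^{-s})$. Hence (1) holds on a nonempty open set.

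The two-layer ReLU network in the one-hot experiment of Choi and Lee has this property. It represents any constant plus $-s\sum_k(\mathbf 1_{x=k}-\mathbf 1_{y=k})_+$.

**Idea of the proof.** Following Lyu and Li (2020), we view $m=-\log\mathcal L$ as a smoothed margin. Its gradient has the form $\sum_jw_j\nabla q_j+\sum_i\nu_i\nabla\rho_i$. The multipliers $\nu_i$ can be very large, but the products $\nu_i\rho_i$ and $w_j(q_j-m)$ stay bounded. Conditions of this kind appear in constrained optimization (Andreani et al., 2010).

We keep these bounds and forget the formulas for $m$, $w$ and $\nu$. What remains is a semialgebraic set. Along its semialgebraic curves, the chain rule for $m$ still holds up to a bounded error, and this is enough to control the flow.

## 5 Consequences for Drift and Regularization

**What the regularizer controls.** The first consequence is a direct reading of Theorem 2(a).

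**Corollary 4.** *For NWJ and the three regularized losses, in the logarithmic regime, the outputs on matched pairs converge and*

$$\max_{j\notin S}T_{\theta_t}(j)=-(1+o(1))\log t .$$

Regularization thus stops the offset from moving. The largest unmatched output keeps falling, at a leading rate that does not depend on $\lambda$, on $C^*$ or on the architecture.

**Drift on the contrastive benchmark.** In this benchmark, two inputs are drawn independently from one random class, and $T_\theta(x,x')=f_\theta(x)\cdot f_\theta(x')$.

**Corollary 5.** *With $K\ge2$ disjoint classes and any locally Lipschitz semialgebraic encoder, MINE in the logarithmic regime satisfies*

$$\liminf_{t\to\infty}\frac{\log Z(\theta_t)}{\log t}\ge\frac{K-1}{K}.$$

**The drift law and the selected solution.** Now let the critic be homogeneous of degree $L>0$, so that $T_{s\theta}=s^LT_\theta$ for $s>0$. Put $\bar\rho=\rho-\rho(0)$ and $\bar q=q-q(0)$, and consider

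$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{subject to}\quad\bar\rho(\theta)=0,\qquad\bar q_j(\theta)\ge1\ \text{ for all }j.\tag{2}$$

In terms of the outputs, the constraints are as follows.

| Loss | Matched pairs | Unmatched pairs | Free offsets |
|---|---|---|---|
| InfoNCE | $T(x,y)=c_x$ | $T(x,y)\le c_x-1$ | one for each $x$ |
| MINE | $T=c$ | $T\le c-1$ | one |
| NWJ and the regularized losses | $T=0$ | $T\le-1$ | none |

Given $J\in\mathcal J(\theta)$, we write $\nabla\rho_i$ and $\nabla q_j$ for the corresponding linear combinations of its rows. A feasible $\theta$ is a *KKT point* if $\theta=\sum_jw_j\nabla q_j+\sum_i\nu_i\nabla\rho_i$ for some such $J$, where $w_j\ge0$, and $w_j=0$ whenever $\bar q_j>1$.

**Theorem 6.** *Let the critic be homogeneous of degree $L$ and the flow be in the logarithmic regime. Assume at least one of the following.*

- *(Balance) $\rho(0)=0$.*
- *(Regularity) For every $J\in\mathcal J(u_\infty)$, the vectors $\nabla\rho_i$ are linearly independent.*

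*Then $\ell=L$, and $\theta_t/(\log t)^{1/L}$ converges to a feasible point $\theta^*$ of (2) with $\min_j\bar q_j(\theta^*)=1$. Moreover,*

$$T_{\theta_t}=T_{\theta^*}\log t+o(\log t).$$

*For MINE, $\log Z(\theta_t)=c\log t+o(\log t)$, where $c$ is the common value of $T_{\theta^*}$ on $S$. Under Regularity, $\theta^*$ is a KKT point of (2).*

Balance holds for MINE when $T^*$ is constant on $S$. This covers the one-hot problem and both benchmarks with equally frequent labels. For InfoNCE it holds on those problems with any label frequencies. The logarithmic example of Section 3 shows that the two conditions cannot both be dropped.

The theorem identifies the drift coefficient with a variable of a margin problem. Any $\lambda>0$ forces that variable to zero. Losses that reach the same MI therefore face different margin problems, which is one way for their downstream behavior to differ.

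**Curvature.** Residuals also change the local conditioning of the loss.

**Corollary 7.** *Let the critic be homogeneous of degree $L>1$ and twice continuously differentiable away from the origin, and let the flow be in the logarithmic regime.*

- *If there are no residuals, then $\|\nabla^2\mathcal L(\theta_t)\|\to0$.*
- *If $\nabla\rho_i(u_\infty)\ne0$ for some $i$, then the largest eigenvalue of $\nabla^2\mathcal L(\theta_t)$ has order $\|\theta_t\|^{2L-2}$ and tends to infinity.*

## 6 Conclusion

We studied gradient flow on six MI-based losses, for finite distributions without full support and locally Lipschitz semialgebraic networks. When the objective reaches the true MI in the limit, the weights either attain polynomial size or grow like a rational power of $\log t$ along a limiting direction. In the second regime, matched and unmatched pairs separate at the same leading rate for every such network and loss. Regularization fixes the offset but leaves this separation rate unchanged.

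## Limitations and Future works

We analyze continuous-time training on the full data. The results do not cover minibatch noise, finite steps or Adam, and we do not claim that the polynomial regime is the small-batch explosion seen by Choi and Lee. We do not prove that an arbitrary initialization reaches (1), and the constants in (1) are not explicit.

GELU and softmax attention are not semialgebraic. The limiting direction describes only the fastest-growing weights, and the coefficient $c$ in Theorem 6 may be zero. Directional convergence in the polynomial regime remains open.

## References

- R. Andreani, J. M. Martínez, B. F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. *SIAM J. Optim.*, 2010.
- M. I. Belghazi et al. Mutual information neural estimation. *ICML*, 2018.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
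- Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, P. L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. *ICML*, 2025.
- K. Choi, S. Lee. Combating the instability of mutual information-based losses via regularization. *UAI*, 2022. arXiv:2011.07932.
- A. Chowdhery et al. PaLM: Scaling language modeling with pathways. *JMLR*, 2023.
- D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- V. Grandjean. On the limit set at infinity of a gradient trajectory of a semialgebraic function. *J. Differential Equations*, 2007.
- Z. Ji, M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.
- Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
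- D. Kunin, A. Yamamura, C. Ma, S. Ganguli. The asymmetric maximum margin bias of quasi-homogeneous neural networks. *ICLR*, 2023.
- K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 2000.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- X. Nguyen, M. J. Wainwright, M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.
- A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- J. J. Ryu, P. Yeddanapudi, X. Xu, G. W. Wornell. Contrastive predictive coding done right for mutual information estimation. arXiv:2510.25983, 2025.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
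- F. Stollenwerk, T. Stollenwerk. Better embeddings with Coupled Adam. arXiv:2502.08441, 2025.
- F. Stollenwerk, A. Lokrantz, N. Hertzberg. Output embedding centering for stable LLM pretraining. arXiv:2601.02031, 2026.
- C. Thrampoulidis. Implicit optimization bias of next-token prediction in linear models. *NeurIPS*, 2024.
- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.

## A Proofs

### A.1 Tools

Facts (T1)–(T4) are standard (Bochnak et al., 1998; van den Dries, 1998). For a function of $s$, write $\mathsf D=s\,d/ds$.

**(T1)** A set defined from semialgebraic data by a first-order formula is semialgebraic, and witnesses can be selected semialgebraically. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.

**(T2)** As $s\to\infty$, a semialgebraic function $\varphi(s)$ is eventually $C^1$. Either it is eventually zero, or $\varphi\sim As^b$ with $A\neq0$, $b\in\mathbb Q$ and $\mathsf D\varphi=(b+o(1))\varphi$. Consequently:

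- $\mathsf D\varphi=O(|\varphi|)$;
- if $\varphi$ is bounded, then $\mathsf D\varphi\to0$;
- if $\varphi\to0$, then $\varphi=O(|\mathsf D\varphi|)$.

**(T3)** (Curve selection.) Suppose that a semialgebraic set contains a sequence along which finitely many semialgebraic functions converge in $[-\infty,\infty]$. Then it contains a semialgebraic curve along which they have the same limits.

**(T4)** Let $\varphi\ge0$ and $\psi>0$ be semialgebraic, with $\varphi\to0$ uniformly as $\psi\to0$. Then there is $\delta\in(0,1)$ such that $\varphi\le\psi^\delta$ whenever $\psi$ is small.

**(T5)** The map $\mathcal J$ is locally bounded and has a closed semialgebraic graph. Along any absolutely continuous curve $\theta(s)$, for almost every $s$, we have $\frac d{ds}T_{\theta(s)}=J\theta'(s)$ for every $J\in\mathcal J(\theta(s))$ (Davis et al., 2020, Theorem 5.8). For a semialgebraic curve this holds for all large $s$, by (T1).

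By (T5), $d\mathcal L/dt=-\|\dot\theta\|^2$ along a gradient flow. Statements about derivatives along the flow are meant almost everywhere.

Write $r=\|\theta\|$ and $u=\theta/r$. Applying (T2) to suprema over balls, fix an integer $B\ge1$ such that

$$|q_j|,\ \|\nabla q_j\|,\ \|\nabla\rho_i\|\le r^B\qquad\text{for }r\ge2\text{ and }J\in\mathcal J(\theta).$$

Let $J_\rho$ be the matrix with rows $\nabla\rho_i$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants.

### A.2 Proof of Lemma 1

Put $V=\sum_{s\in S}P_se^{\rho_s}+\sum_{j\notin S}Q_jz_j$, so that $Z=e^CV$. Substitution gives

$$\mathcal L_{\rm MINE}=\log V-\mathbb E_P\rho,\qquad \mathcal L_{\rm NWJ}=\sum_{s\in S}P_s(e^{\rho_s}-1-\rho_s)+\sum_{j\notin S}Q_jz_j .$$

In both cases the derivative in $z_j$ at the origin is $Q_j>0$. At $z=0$, the leading terms are $\frac12\operatorname{Var}_P\rho$ and $\frac12\mathbb E_P\rho^2$. The first is positive definite because $\rho_{s_0}=0$.

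Property 3 is immediate for NWJ. For MINE, $\mathcal L=D_{\rm KL}(P\|G)$ with $G=Qe^T/Z$, so $\mathcal L\to0$ implies $G\to P$. Then

$$e^{\rho_s}=\frac{G_sP_{s_0}}{P_sG_{s_0}}\to1,\qquad Q_jz_j=\frac{G_jP_{s_0}}{G_{s_0}}\to0 .$$

ReNWJ adds $\lambda(\log V)^2$. ReMINE adds $\lambda(\rho_0+\log V)^2$, where $\rho_0=C-C^*$ is the new residual. Both terms are nonnegative and vanish to second order at the origin. For ReMINE, the quadratic form at $z=0$ becomes $\frac12\operatorname{Var}_P\rho+\lambda(\rho_0+\mathbb E_P\rho)^2$, which is positive definite. Also, $\mathcal L\to0$ forces $V\to1$ and hence $\rho_0\to0$.

Finally, the two InfoNCE losses are $P_X$-weighted sums of the MINE and ReMINE expressions for the pairs $(P_{Y|x},P_Y)$, with separate variables in each row. ∎

Put $\Psi(\rho)=\Phi(\rho,0)$. When $\mathcal L$ is small, Lemma 1 gives

$$\Psi(\rho)\asymp\|\rho\|^2,\qquad\mathcal L\asymp\|\rho\|^2+\sum_jz_j.\tag{3}$$

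A small loss forces large gaps, and therefore a large $r$.

### A.3 Reduction to a semialgebraic set

**Lemma 8.** *For every integer $N\ge1$ there are $a_1>0$ and $M_1\ge0$ such that*

$$\|J_\rho^\top\nabla\Psi(\rho)\|\ge r^N\|\rho\|^2$$

*whenever $r\ge2$, $\|\rho\|<a_1r^{-M_1}$ and $J\in\mathcal J(\theta)$.*

*Proof.* Near zero, $\|\nabla\Psi(\rho)-H\rho\|\le A\|\rho\|^2$ for some $A$. We prove the bound with $\nabla\Psi(\rho)$ replaced by any $\xi$ such that $\|\xi-H\rho\|\le A\|\rho\|^2$. This is a semialgebraic condition.

Fix $R\ge2$. We claim that $\|J_\rho^\top\xi\|\ge R^N\|\rho\|^2$ whenever $\|\theta\|\le R$ and $\rho$ is small enough. Otherwise, (T3) gives a semialgebraic curve of counterexamples $(\theta,J,\xi)(s)$ with $0\neq\rho\to0$. By (T2), there are $b>0$ and $v\ne0$ with

$$\rho=s^{-b}(v+o(1)),\qquad\mathsf D\rho=-bs^{-b}(v+o(1)).$$

Thus $\langle\xi,\mathsf D\rho\rangle=-bs^{-2b}(v^\top Hv+o(1))$. On the other hand, $\theta$ is bounded, so $\mathsf D\theta\to0$. By (T5),

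$$\langle\xi,\mathsf D\rho\rangle=\langle J_\rho^\top\xi,\mathsf D\theta\rangle=o(s^{-2b}),$$

a contradiction.

Let $\sigma(R)$ be the supremum of those $\sigma\le1$ for which the claim holds whenever $\|\rho\|<\sigma$. This function is positive, nonincreasing and semialgebraic. By (T2), $\sigma(R)\ge a_1R^{-M_1}$ for all $R\ge2$. Take $R=r$. ∎

For $J\in\mathcal J(\theta)$, define

$$m=-\log\mathcal L,\qquad g=-\frac{J^\top\nabla_T\mathcal L}{\mathcal L},\qquad p=\frac{r}{m}\,g .$$

Decompose $p=p_ru+p_\perp$, with $p_\perp$ orthogonal to $u$.

**Lemma 9.** *There are $A_0$ and $M$ such that, for all sufficiently small $a_0$, the following holds at every point satisfying (1) and for every $J\in\mathcal J(\theta)$. There are multipliers $w,\nu$ with*

$$
\begin{gathered}
g=\sum_jw_j\nabla q_j+\sum_i\nu_i\nabla\rho_i,\qquad 0\le w_j\le A_0,\qquad m\le\min_jq_j+A_0,\\
|w_j(q_j-m)|\le A_0,\qquad|\nu_i\rho_i|\le A_0 .
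\end{gathered}\tag{4}
$$

*Moreover, $W=\sum_jw_j$ satisfies*

$$|W-1|\le1/m\qquad\text{or}\qquad\|g\|\ge2r^B.\tag{5}$$

*If there are no residuals, one can take $M=0$.*

*Proof.* The formula for $g$ holds with $w_j=z_j\partial_{z_j}\Phi/\Phi$ and $\nu_i=-\partial_{\rho_i}\Phi/\Phi$. By Lemma 1 and (3),

$$0\le w_j\lesssim z_j/\mathcal L=e^{-(q_j-m)}\lesssim1,\qquad|\nu_i\rho_i|\lesssim\frac{(\|\rho\|+\|z\|)\|\rho\|}{\mathcal L}\lesssim1 .$$

Thus $q_j-m$ is bounded below, and (4) follows.

Taylor's formula in $z$ gives $\sum_jz_j\partial_{z_j}\Phi=\Phi-\Psi+O(\|z\|^2)$. Hence

$$W=1-\Psi/\mathcal L+O(e^{-m}).$$

If there are no residuals, then $\Psi=0$, and the first alternative in (5) holds as soon as the loss is small.

In general, suppose that $|W-1|>1/m$. For small $a_0$ this implies $\Psi/\mathcal L\ge1/(2m)$. Since $m\le r^B+A_0$, we get $\|\rho\|^2\gtrsim\mathcal Lr^{-B}$. Apply Lemma 8 with $N=2B+1$, and set $M=2M_1$. Its hypothesis follows from (1) and $\|\rho\|\lesssim\sqrt{\mathcal L}$. Since $\nabla_\rho\Phi=\nabla\Psi+O(\mathcal L)$,

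$$\|g\|\ge\frac{\|J_\rho^\top\nabla\Psi\|}{\mathcal L}-O(r^B)\ge a\,r^{B+1}-O(r^B)$$

for some $a>0$. This is at least $2r^B$, because a small $a_0$ forces a large $r$. ∎

Call a point *slow* if $\|p\|\le2B+2$, and *fast* otherwise. The second alternative in (5) gives $\|p\|\ge r$ for large $r$. So, for small $a_0$, slow points satisfy the first alternative.

Now treat $m$ and $p$ as free variables. Let $\mathcal A$ be the set of all triples $(\theta,m,p)$ such that:

- $r\ge2$, $m\ge1$ and $\|p\|\le2B+2$;
- there exist $J\in\mathcal J(\theta)$, $w$ and $\nu$ satisfying (4) with $g=mp/r$, and $|W-1|\le1/m$.

By (T1), $\mathcal A$ is semialgebraic. It contains every slow point that satisfies (1).

### A.4 Geometry of the set $\mathcal A$

**Lemma 10.** *Along a semialgebraic curve in $\mathcal A$ with $m\to\infty$, we have $r\to\infty$. Parametrize the curve by $r$. Then*

$$\frac{\mathsf Dm}{m}=p_r+\langle p_\perp,\mathsf Du\rangle+O(1/m),\qquad\mathsf Du\to0.\tag{6}$$

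*In particular, $m\sim Ar^\ell$ for some $A>0$ and rational $\ell\in(0,B]$, and $p_r\to\ell$.*

*Proof.* The bound $m\le r^B+A_0$ gives $r\to\infty$. Select $J,w,\nu$ semialgebraically along the curve. By (T5),

$$\langle g,\mathsf D\theta\rangle=W\,\mathsf Dm+\sum_jw_j\,\mathsf D(q_j-m)+\sum_i\nu_i\,\mathsf D\rho_i .$$

By (T2), $\mathsf D(q_j-m)=O(|q_j-m|)$ and $\mathsf D\rho_i=O(|\rho_i|)$. So both sums are $O(1)$, by (4). Likewise, $(W-1)\mathsf Dm=O(1)$.

Now $\mathsf D\theta=r(u+\mathsf Du)$, and $\mathsf Du$ is orthogonal to $u$. Dividing by $m$ gives the identity in (6). Since $u$ is bounded, $\mathsf Du\to0$. The last assertion follows from (T2) and the boundedness of $p$. ∎

The implied constants in Lemma 10 depend on the curve. The next two lemmas are uniform.

**Lemma 11.** *There are a finite set $\Lambda\subset\mathbb Q\cap(0,B]$, a rational $\eta>0$, and constants $m_0,A_1>0$ and $\kappa\in(0,1]$ such that every point of $\mathcal A$ with $m\ge m_0$ satisfies, for some $\ell\in\Lambda$,*

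$$|\log m-\ell\log r|\le A_1,\qquad|p_r-\ell|+1/m\le r^{-2\eta},\qquad p_r\ge\kappa.\tag{7}$$

*Proof.* Let $\Lambda$ be the set of limits of $p_r$ along sequences in $\mathcal A$ with $m\to\infty$. It is semialgebraic by (T1). By (T3) and Lemma 10, it is contained in $\mathbb Q\cap(0,B]$. It therefore contains no interval and is finite. If it is empty, then $m$ is bounded on $\mathcal A$ and there is nothing to prove.

Since $p_r$ is bounded, its distance to $\Lambda$ tends to zero uniformly as $m\to\infty$. By (T4), this distance is at most $m^{-\delta}$ for large $m$, with $\delta>0$ rational.

Fix $\ell\in\Lambda$ and consider the points with $|p_r-\ell|\le m^{-\delta}$. On these points, $m/r^\ell$ is bounded away from $0$ and $\infty$ for large $m$. Otherwise (T3) would give a curve with $m\to\infty$, $p_r\to\ell$, and $m/r^\ell$ tending to $0$ or $\infty$, contrary to Lemma 10.

This proves the first bound in (7). The other two follow by taking $\eta$ and $\kappa$ small and $m_0$ large. ∎

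Let $\mathcal A_\ell$ be the semialgebraic set of points of $\mathcal A$ that satisfy (7).

**Lemma 12.** *Fix $\ell\in\Lambda$ and $\gamma>0$. Put $F=m/r^\ell$ and $h_0=|F-\gamma|+r^{-\eta}$. There is $\delta\in(0,1)$ such that, at every point of $\mathcal A_\ell$ where $h_0$ is small enough,*

$$\|p_\perp\|+r^{-\eta/2}\ge h_0^{1-\delta}.$$

*Proof.* Take a semialgebraic curve in $\mathcal A_\ell$ with $h_0\to0$. Then $r$ and $m$ tend to infinity. By (6) and (7),

$$\frac{\mathsf DF}{F}=\frac{\mathsf Dm}{m}-\ell=O(r^{-2\eta})+o(\|p_\perp\|).$$

Since $F-\gamma\to0$, (T2) gives $|F-\gamma|=O(|\mathsf DF|)$. Hence

$$\varphi=\frac{h_0}{\|p_\perp\|+r^{-\eta/2}}$$

tends to zero along the curve. By (T3), $\varphi\to0$ uniformly on $\mathcal A_\ell$ as $h_0\to0$. By (T4), $\varphi\le h_0^\delta$ for small $h_0$. ∎

### A.5 Proof of Theorem 2

Take $M$ from Lemma 9. Choose $a_0$ so small that Section A.3 applies and (1) implies $m\ge\max(m_0,M/\kappa,2)$. Under (1), every point has $\|p\|\ge\kappa$, whether it is slow or fast.

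Along the flow, $\dot\theta=\mathcal Lg$ and $\dot m=\langle g,\dot\theta\rangle$. Change time by $d\tau=(m\mathcal L/r^2)\,dt$, and use primes for derivatives in $\tau$. Then $\theta'=rp$, so

$$(\log r)'=p_r,\qquad(\log m)'=\|p\|^2,\qquad u'=p_\perp.\tag{8}$$

**Step 1: Condition (1) persists, and $m\to\infty$.** While (1) holds,

$$\big(m-M\log(1+r)\big)'\ge m\|p\|^2-M\|p\|\ge0 .$$

Thus (1) holds at all later times.

By (8), $|(\log r)'|\le(\log m)'/\kappa$. If $m$ were bounded, then $r$ would be bounded too. But then $\dot m=\mathcal Lm^2\|p\|^2/r^2$ would be bounded below by a positive constant, a contradiction. So $m\to\infty$, and hence $r\to\infty$.

**Step 2: One exponent is selected.** Put $\Delta_\ell=\log m-\ell\log r$. At fast points,

$$\Delta_\ell'=\|p\|^2-\ell p_r\ge\tfrac12\|p\|^2\qquad\text{for }0\le\ell\le B+1.\tag{9}$$

Since $m\le r^B+A_0$, we have $\Delta_{B+1}\to-\infty$. Hence slow points occur at arbitrarily late times. By Lemma 11, there is $\ell\in\Lambda$ such that $|\Delta_\ell|\le A_1$ at arbitrarily late times.

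For large $r$, the strips $\{|\Delta_k|\le A_1+1\}$ with $k\in\Lambda$ are disjoint. Every late point with $A_1<|\Delta_\ell|<A_1+1$ is therefore fast, and $\Delta_\ell$ increases there. So $\Delta_\ell$ cannot leave $[-A_1,A_1]$ downward, and if it left upward it could never return. It follows that $|\Delta_\ell|\le A_1$ at all late times. All late slow points lie in $\mathcal A_\ell$.

**Step 3: The ratio $F=m/r^\ell$ converges.** By Step 2, $F$ is bounded away from zero and infinity. Let $G=F-r^{-\eta}$. By (8),

$$G'=F\big(\|p_\perp\|^2+p_r(p_r-\ell)\big)+\eta r^{-\eta}p_r .$$

At slow points, (7) shows that $Fp_r(p_r-\ell)=O(r^{-2\eta})$, while the last term is at least $\eta\kappa r^{-\eta}$. At fast points, (9) gives $G'\ge F\|p\|^2/2-\eta r^{-\eta}\|p\|$. So at all late times,

$$G'\gtrsim\begin{cases}(\|p_\perp\|+r^{-\eta/2})^2&\text{at slow points},\\ \|p\|^2&\text{at fast points}.\end{cases}\tag{10}$$

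Thus $G$ is strictly increasing and bounded. Both $G$ and $F$ converge to some $\gamma\in(0,\infty)$. Integrating (10) over late times gives

$$\int\|p_\perp\|^2\,d\tau<\infty,\qquad\int_{\rm fast}\|p\|^2\,d\tau<\infty.\tag{11}$$

**Step 4: The direction converges.** Put $h=\gamma-G$. Then $0<h\le h_0$, and $h_0\to0$ along the flow. At late slow points, Lemma 12 and (10) give

$$-(h^\delta)'=\delta h^{\delta-1}G'\gtrsim\|p_\perp\|+r^{-\eta/2}.$$

At late fast points, $h\le1\le\|p\|$, so $-(h^\delta)'\gtrsim\|p\|$. In both cases $\|u'\|\lesssim-(h^\delta)'$. The path of $u$ therefore has finite length, which proves (c).

**Step 5: Alignment.** Since $\log m\to\infty$ and $p$ is bounded at slow points, (8) and (11) show that the slow times have infinite $\tau$-measure. By (11) and (7), there are slow times $t_k\to\infty$ at which

$$p\to\ell u_\infty.\tag{12}$$

As $\dot\theta$ is a positive multiple of $p$, this proves (d).

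**Step 6: Rates.** We have $r\asymp m^{1/\ell}$ and $\|p\|\ge\kappa$. Hence $\dot m\ge e^{-m}m^{-A}$ at late times, for some $A>0$. Integration gives $\log t\le(1+o(1))m$.

For the reverse bound, fix $\varepsilon>0$. Consider the time interval ending at $t$ during which $\log m$ increases by $\varepsilon$. For large $t$, (11) shows that fast times contribute less than $\varepsilon/2$ of this increase. The slow times in the interval therefore have $\tau$-measure at least $\varepsilon/(2(2B+2)^2)$. Throughout the interval,

$$\frac{dt}{d\tau}=\frac{r^2e^m}{m}\ge\frac{\exp(e^{-\varepsilon}m(t))}{m(t)}.$$

So $\log t\ge(e^{-\varepsilon}-o(1))m(t)$. Since $\varepsilon$ was arbitrary, $m\sim\log t$. Together with $F\to\gamma$ and (3), this proves (b) and the first two claims in (a).

It remains to treat the smallest gap. By (4), $\min_jq_j-m\ge-A_0$. Suppose that $\min_jq_j-m>2|\Omega|A_0$. Then (4) gives $W<1/2$, so (5) gives $\|g\|\ge2r^B$. At such a time,

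$$\dot q_j\le r^B\|\dot\theta\|\le\tfrac12\|g\|\|\dot\theta\|=\tfrac12\dot m\qquad\text{for every }j.$$

Hence $\min_jq_j-m$ decreases whenever it exceeds $2|\Omega|A_0$. It is therefore bounded, which completes (a). ∎

### A.6 Proof of Theorem 3

The alternatives are incompatible by Theorem 2(b). If there are no residuals, then $M=0$, and $\mathcal L\to0$ implies (1).

Suppose that $\mathcal L\to0$ but (1) never holds. The real field with the exponential function is o-minimal (Wilkie, 1996). Curve selection holds in that structure, and definable functions of one variable are eventually $C^1$ and monotone (van den Dries, 1998). Consider the definable set

$$\mathcal E=\big\{(\theta,J):\ r\ge2,\ J\in\mathcal J(\theta),\ \mathcal L\ge a_0(1+r)^{-M},\ \|J^\top\nabla_T\mathcal L\|\le r^{-M-2}\big\}.$$

We claim that $\mathcal L$ is bounded away from zero on $\mathcal E$. Otherwise there is a definable curve in $\mathcal E$ with $\mathcal L\to0$. Along it $r\to\infty$, so we may parametrize it by $r$.

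The coordinates of $u$ are bounded and eventually monotone, so $\|du/dr\|$ is integrable at infinity. The definable function $r\|du/dr\|$ has a limit in $[0,\infty]$, which must then be zero. Hence $\|d\theta/dr\|\to1$.

By (T5), $|d\mathcal L/dr|\le2r^{-M-2}$ for almost every large $r$. Integrating from $r$ to infinity gives $\mathcal L\le2r^{-M-1}$. This contradicts the definition of $\mathcal E$ and proves the claim.

The flow therefore lies outside $\mathcal E$ after some time $t_1$. From then on, $-d\mathcal L/dt\ge r^{-2M-4}$, and so

$$(t-t_1)\Big(\max_{s\le t}\|\theta_s\|\Big)^{-2M-4}\le\mathcal L(\theta_{t_1}).$$

This is the second alternative. ∎

### A.7 Proofs of the consequences and examples

**Corollary 4.** For these losses, every offset is either constant or differs from $C^*$ by a residual. The claims follow from Theorem 2(a). ∎

**Corollary 5.** Choose one input $x_k$ from each class. The pairs $(x_k,x_k)$ are matched, and the pairs $(x_k,x_l)$ with $k\neq l$ are unmatched. Therefore

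$$0\le\Big\|\sum_kf_\theta(x_k)\Big\|^2\le K(C+O(1))+K(K-1)\big(C-\min_jq_j\big).$$

Thus $C\ge\frac{K-1}{K}\min_jq_j-O(1)$. Now use $\log Z=C+\log V=C+o(1)$ and Theorem 2(a). ∎

**Theorem 6.** Homogeneity gives $\mathcal J(ru)=r^{L-1}\mathcal J(u)$ and Euler's identity $J\theta=LT_\theta$. Both hold for gradients at points of differentiability, and they pass to limits and convex hulls. At the slow times $t_k$ of (12), the bounds (4) and $|W-1|\le1/m$ give

$$mp_r=\langle g,\theta\rangle=L\sum_jw_j\bar q_j+L\sum_i\nu_i\bar\rho_i=Lm-L\langle\nu,\rho(0)\rangle+O(1).\tag{13}$$

Under Balance, dividing by $m$ gives $\ell=L$.

Assume Regularity. Evaluating subgradients at $u$, we can write (4) as

$$\frac{m}{r^L}\,p=\sum_jw_j\nabla q_j(u)+\sum_i\nu_i\nabla\rho_i(u).\tag{14}$$

The left side is bounded because $m\le\min_jq_j+A_0=O(r^L)$. The first sum is bounded too. If $\|\nu\|\to\infty$ along a subsequence, divide (14) by $\|\nu\|$ and pass to a limit, using the closed graph and local boundedness of $\mathcal J$. This gives a nontrivial linear relation among the $\nabla\rho_i$ at $u_\infty$, contrary to Regularity. So $\nu$ is bounded, and (13) again gives $\ell=L$.

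In either case, Theorem 2 gives

$$\frac{\theta_t}{(\log t)^{1/L}}\to\theta^*=\gamma^{-1/L}u_\infty .$$

By homogeneity and continuity, $T_{\theta_t}/\log t\to T_{\theta^*}$. Theorem 2(a) then gives $\bar\rho(\theta^*)=0$ and $\min_j\bar q_j(\theta^*)=1$. For MINE, the drift law follows from $\log Z=C+o(1)$.

Under Regularity, pass to a subsequence along which all multipliers and subgradients in (14) converge. The left side tends to $\gamma Lu_\infty$. If $\bar q_j(\theta^*)>1$, then $q_j-m\to\infty$, so $w_j\to0$ by (4). Rescaling the limiting identity by positive constants gives the KKT conditions at $\theta^*$. ∎

**Corollary 7.** By homogeneity, the first and second derivatives of the critic are $O(r^{L-1})$ and $O(r^{L-2})$. Differentiating $\Phi(\rho,e^{-q})$ twice gives

$$\nabla^2\mathcal L=J_\rho^\top HJ_\rho+O\big((\|\rho\|+\|z\|)r^{2L}\big).$$

The error tends to zero by (3) and Theorem 2(a),(b). If there are no residuals, the first term is absent. Otherwise $J_\rho(\theta_t)/r^{L-1}\to J_\rho(u_\infty)$, and the claim follows because $H$ is positive definite. ∎

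**The logarithmic example.** For MINE, the only residual vanishes identically, and both gaps equal $\theta_1\theta_2^2+\theta_1^2\theta_2-\log2$. ReMINE adds the residual $\theta_1\theta_2^2-\log2$. For both losses, zero residuals are compatible with arbitrarily large gaps. So (1) holds on a nonempty open set.

For MINE, Balance holds and Theorem 6 gives $\ell=3$. For ReMINE, Theorem 2(a) gives $\theta_1\theta_2^2\to\log2$ and $\theta_1^2\theta_2\sim\log t$. Hence

$$\theta_1^3=\frac{(\theta_1^2\theta_2)^2}{\theta_1\theta_2^2}\sim\frac{(\log t)^2}{\log2},\qquad\theta_2\to0 .$$

This gives both the stated rate and the vanishing normalized margin.

**The polynomial example.** Put $\rho=1/(1+\theta^2)$ and $z=e^{-\theta^2-\rho}$. Then

$$\mathcal L=\log(1+z/2)+\lambda\big(\rho+\log(1+z/2)\big)^2 .$$

Both $\rho$ and $z$ have negative derivatives on $\theta>0$. So the flow tends to $+\infty$ and $\mathcal L\to0$. Finally, $\dot\theta\sim4\lambda\theta^{-5}$, which gives $\theta_t\sim(24\lambda t)^{1/6}$.
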